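# Collecting Discounted and Deadline Rewards in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We give approximation schemes for an agent that moves in $\mathbb R^d$ and collects one-time rewards whose values decay with time. This is a deterministic metric Markov Decision Process with exponentially many states. It contains the discounted-reward TSP, orienteering and the deadline TSP.

For $n$ sites and fixed $d$ and $\epsilon$, we find a $(1-\epsilon)$-optimal route in polynomial time when the rewards share a discount factor. When every site has its own discount factor, the time is $n^{O(\log\log\log n)}$. Neither bound depends on the discount factors or on the numerical size of the input. For arbitrary non-increasing rewards, including deadlines that must be met exactly, the time is $n^{O(\log\log (n\Delta))}$ for integer coordinates bounded by $\Delta$, and $n^{O(\log n)}$ for arbitrary coordinates. The previous scheme for deadlines had an exponent polynomial in $\log\Delta$.

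The algorithm is a dynamic program over boxes in $\mathbb R^{d+1}$, where the extra coordinate is the deadline. We show that some near-optimal route enters each box of a recursive partition only a few times.

## 1 Introduction

A Markov Decision Process (MDP) pays a reward every time a state is entered. In many navigation tasks a reward is paid only once, and it is worth less if the agent arrives late. Blum et al. [4] introduced the *discounted-reward TSP* to model this. More generally, an agent leaves a root $s$ at unit speed and receives $f_v(t)$ if it first reaches site $v$ at time $t$, where each $f_v$ is non-increasing. Discounting is the case $f_v(t)=\pi(v)\gamma^t$. The *deadline TSP* [6] is the case where $f_v$ drops from $\pi(v)$ to zero at a deadline.

The known algorithms either lose at least a constant factor or slow down sharply as the numbers in the input grow. The discounted-reward TSP has constant-factor approximations [4, 5]. The deadline TSP has a polynomial-time $O(\log n)$-approximation [6]. In doubling metrics with integer distances and aspect ratio $\Delta$, it has an approximation scheme running in time $n^{\mathrm{polylog}\,\Delta}$ [8].

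The manuscript [1] proposed using Arora's randomized dissection [2] to plan in Euclidean MDPs, in time independent of the discount factor and the numerical precision. Deterministic MDPs with renewable rewards can be solved exactly without geometry [3]. With one-time rewards the state must record which sites have been visited, and the problem contains the Euclidean TSP. We carry out the proposal in this harder setting, with the following running times for fixed $d$ and $\epsilon$.

| Rewards | Time for a $(1-\epsilon)$-optimal route |
|---|---|
| one discount factor, arbitrary prizes | $n^{O(1)}$ |
| a discount factor for each site | $n^{O(\log\log\log n)}$ |
| deadlines taking $p$ distinct values | $n^{O(\log 2p)}$ |
| arbitrary, integer coordinates at most $\Delta$ | $n^{O(\log\log(n\Delta))}$ |
| arbitrary | $n^{O(\log n)}$ |

To our knowledge, the first line is the first polynomial-time approximation scheme for the Euclidean discounted-reward TSP. The last is the first quasi-polynomial scheme for deadlines with no restriction on the numbers. We do not obtain polynomial time for arbitrary exact deadlines.

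The difficulty is that a route works at many time scales, and a site with a late deadline can be collected at any of them. To avoid counting a site twice, earlier algorithms guess a skeleton of the route at all scales at once [7, 8]. We show that a dynamic program needs to track only logarithmically many scales at a time. There are three steps.

1. We give up a small part of the reward so that the agent runs ahead of schedule. Measured against this slack, its entire past consists of a few nearly straight pieces.
2. When the route returns to a region that it has visited often, it spends some slack to collect there all the earlier sites whose deadlines still allow it. The visits to the region are then separated by a threshold on the deadline.
3. We patch the route along a randomized dissection and pay for this with the remaining slack.

We first treat deadlines, and reduce the other cases to them in Section 4.

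## 2 Deadline Instances and Box Respecting Routes

An instance has a root $s$ and $n\ge2$ sites in $\mathbb R^d$, where $d\ge 2$. We write $|uv|$ for distance. Site $v$ has a prize $\pi(v)>0$ and a finite deadline $D_0(v)\ge|sv|$. Several sites may share a location.

A *route* is a sequence of distinct sites preceded by $s$. A *schedule* for it is an assignment of times with $t(s)=0$ and $t(v)\ge t(u)+|uv|$ for consecutive $u,v$. OPT is the largest prize of a route that can meet the deadlines $D_0$.

For a parameter $\eta\ge0$, put
$$D(v)=D_0(v)+\eta\,(D_0(v)-|sv|).$$
We look for a route of prize $(1-O(\epsilon))\mathrm{OPT}$ that meets the deadlines $D$. There are three settings, each with its own parameter $p$.

- **(A)** $\eta=0$, and $p$ is the number of distinct deadlines.
- **(B)** $\eta=0$, all coordinates are integers of absolute value at most $\Delta$, and $p=\log(n\Delta)$.
- **(C)** $0<\eta\le1/2$, and $p=\log(1/\eta)$.

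We may assume $p\le n$, since otherwise (A) gives a better result. Throughout, $\epsilon\le1/4$, logarithms are binary, and implied constants depend only on $d$. Running times count arithmetic operations, comparisons and square roots.

This section shows that a near-optimal route with a simple recursive structure exists (Theorem 1). Section 3 finds such a route.

### 2.1 Excess and Scales

A *walk* is a sequence of points, repetitions allowed, which we also view as a polygonal curve. The *excess* of a walk or curve is its length minus the distance between its ends. A *stretch* of a walk is a sequence of consecutive vertices. To *cut* a walk into stretches is to partition its vertex sequence; an edge between two stretches belongs to neither.

**Proposition 1.** *Let a walk have excess $e$.*

*(a) Stretches or arcs that do not overlap along the walk have total excess at most $e$. Deleting vertices does not increase the excess.*

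*(b) If $e\le k\sigma$ for a positive integer $k$, the walk can be cut into at most $k$ stretches of excess at most $\sigma$.*

*(c) Every family of stretches has a subfamily that covers the same edges and has total excess at most $2e$.*

*Proof.* Part (a) follows by shortcutting and the triangle inequality. For (b), repeatedly remove the longest initial stretch of excess at most $\sigma$. Each stretch but the last has excess above $\sigma$ once its following edge is added, so (a) bounds their number. For (c), a minimal subcover splits into two edge-disjoint families. $\square$

We use a set $\Sigma$ of *scales*. List the numbers $2^ie'/16$, where $0\le i\le\log n$ and $e'$ is a positive excess of a three-point walk on input points. Scan them in increasing order. Keep the first, and keep each later one that is at least twice the last one kept. Then add $0$.

Distinct positive scales differ by a factor of at least two. The excess of a stretch $u_0,\dots,u_k$ of a route is the sum of the excesses of the triples $u_0,u_i,u_{i+1}$, so it lies between the largest of these and $n$ times the largest. Hence, if $e$ is the excess of a stretch of a route and $\sigma$ is the largest scale with $16\sigma\le e$, then
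$$e\le64\sigma. \tag{1}$$

### 2.2 Creating Slack

**Lemma 1.** *There are integers $\mu=O(\epsilon^{-1}\log(p/\epsilon))$ and $g=O(\epsilon^{-1}\log(1/\epsilon))$, and a route $P$ of prize $(1-O(\epsilon))\mathrm{OPT}$ with a schedule $t$, such that the following holds. The sites of $P$ are divided into consecutive phases with strictly increasing scales from $\Sigma$. The agent waits only before a phase. A phase of scale $\sigma$ satisfies:*

- *(S1) $t(v)+8\sigma\le D(v)$ for each of its sites.*
- *(S2) The part of $P$ from $s$ to the end of the phase can be cut into at most $\mu$ stretches of excess at most $\sigma$.*
- *(S3) The phase itself can be cut into at most $g$ stretches of excess at most $\sigma$, called its legs.*
- *(S4) Some site $u$ of the phase has $t(u)=D(u)-8\sigma'$ with $\sigma'\in\Sigma$.*

*Proof.* Let $s=v_0,v_1,\dots,v_m$ be an optimal route, with arrival times $t_i$ when there is no waiting. Write $e(a,b)=t_b-t_a-|v_av_b|$. We divide the indices into blocks, working backwards from $x=m$. All quantities in the construction refer to this original route.

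*Blocks.* Given $x>0$, let $y(i)$ be the total prize of $v_i,\dots,v_x$. Call a pair $a<b\le x$ *cheap* if the sites strictly between $v_a$ and $v_b$ have prize at most $\epsilon y(b)$. Consecutive indices always form a cheap pair.

Let $\sigma$ be the largest scale such that some cheap pair has $e(a,b)\ge16\sigma$. Among these pairs choose one with the smallest $b$, and delete the sites strictly between its ends. Let $x'$ be the largest index in $[1,a]$ with
$$D(v_{x'})-t_{x'}<16\sigma, \tag{2}$$
or $0$ if there is none. The block is $(x',x]$ and its scale is $\sigma$. Continue with $x'$ in place of $x$.

A pair that is cheap for $x'$ is also cheap for $x$, and it ends before $b$. Its excess is therefore below $16\sigma$. So the scales increase strictly along the route. The deletions so far lose at most $\epsilon\,\mathrm{OPT}$.

*Windows.* The *window* of the block is $\{i\le x:e(0,i)>\sigma\}$. It is a final segment of $[1,x]$. We claim that each index lies in $O(p)$ windows.

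- In (A), if $x'>0$ then $D(v_{x'})<t_{x'}+16\sigma\le t_b\le D(v_x)$. So there are at most $p$ blocks.
- In (B), a positive three-point excess is an algebraic integer of degree at most $8$ whose conjugates are $O(\Delta)$. It is therefore $\Omega(\Delta^{-7})$. So $|\Sigma|=O(p)$, which bounds the number of blocks.
- In (C), we have $D(v_x)-t_x\ge\eta\,e(0,x)$. Suppose $i$ is in the window of a block other than the last, and let $\sigma^+$ be the scale of the following block. By (2), $\sigma<e(0,i)\le e(0,x)<16\sigma^+/\eta$. Only $O(\log(1/\eta))$ blocks satisfy this.

*Trimming.* Let $B=y(x'+1)$ be the prize of the block and $Y$ the prize of its window. If $B<\epsilon Y/p$, delete the whole block. Otherwise put $\tau=\epsilon\max(B,Y/p)\le B$. Let $z\in(x',x]$ be the largest index with $y(z)\ge\tau$, and delete the sites strictly between $v_z$ and $v_x$.

In either case the loss is at most $\epsilon(B+Y/p)$. By the claim, these losses sum to $O(\epsilon)\mathrm{OPT}$. The surviving sites of a block form a phase, which ends at $v_x$.

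*Stretches.* Start at $z$, and repeatedly step from the current index $i$ to the smallest $i'$ for which $(i',i)$ is cheap. Unless $i'=0$, minimality gives $y(i')>(1+\epsilon)y(i)$.

Inside the block, $y\le\tau/\epsilon$. Inside the window, $y\le p\tau/\epsilon$. So we leave the block after $O(\epsilon^{-1}\log(1/\epsilon))$ steps, and the window after $O(\epsilon^{-1}\log(p/\epsilon))$ steps. By (1) each step spans excess at most $64\sigma$. The part of the route before the window has excess at most $\sigma$. Proposition 1(a,b) now gives (S2) and (S3), with $v_x$ as one extra stretch.

*Schedule.* Traverse each phase without waiting, and start it as late as two conditions allow. The first is (S1). The second applies if the block is followed by one of scale $\sigma^+$ and $D(v_x)-t_x\ge8\sigma^+$. It then requires $t(v_x)\le D(v_x)-8\sigma^+$. One condition is tight, which is (S4). Whether or not the second condition applies, (2) gives $t(v_x)\le t_x+8\sigma^+$ for every block but the last.

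It remains to check that the agent can reach each phase by its starting time. Consider a phase of scale $\sigma$. The preceding phase, if there is one, ends at most $8\sigma$ later than it did in the optimal route. Suppose the agent continues from there without waiting.

A site $v_i$ with $x'<i\le a$ is reached by time $t_i+8\sigma$, and it has $D(v_i)\ge t_i+16\sigma$. A site with $i\ge b$, including $v_x$, is reached by time $t_i-8\sigma$, because the deletion saves $16\sigma$. Both conditions hold for this start, so the latest start is no earlier. $\square$

### 2.3 Postponing Visits

Put $h=\lceil\log(600\mu^2)\rceil$ and $M=\lceil1/\epsilon\rceil$. Divide the phases into consecutive groups of $h$, and delete every $M$th group, choosing the offset that loses the least prize. The loss is at most $\epsilon\,\mathrm{OPT}$. Lemma 1 still holds with the same times, and we keep the name $P$.

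The phases between consecutive deleted groups form an *epoch*, as do those at either end. An epoch has at most $hM$ phases. Its scales are at least $600\mu^2$ times those of earlier epochs.

We now insert closed detours at sites of $P$. A detour counts as part of the stretch, leg and phase of the site where it is attached. A site may then occur several times, and we designate one occurrence at which it is *served*.

**Lemma 2.** *The detours can be chosen so that the resulting walk $W$ satisfies:*

- *(W1) The detours up to the end of a phase of scale $\sigma$ have total length at most $\sigma$. In particular, the stretches in (S2) and (S3) have excess at most $2\sigma$ in $W$.*
- *(W2) If $v$ is served in a leg of scale $\sigma$ with first vertex $a$, then $t(a)+|av|+7\sigma\le D(v)$.*
- *(W3) Let $Q\subset\mathbb R^d$ have diameter at most $\delta$, where $\delta>0$. Suppose an epoch serves a site of $Q$, and more than $\mu$ phases of earlier epochs have scale at least $\delta$ and a vertex in $Q$. Then every site of $Q$ served before this epoch has a smaller deadline than every site of $Q$ served in it or later.*

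*Proof.* For a site $u$ of $P$ in a phase of scale $\sigma$, put $\theta(u)=t(u)+8\sigma$. This is non-decreasing along $P$. We maintain the invariant that a site served at $u$, or on a detour attached to $u$, has deadline at least $\theta(u)$. Initially this is (S1). Together with (W1) and the triangle inequality, it implies (W2).

Process the epochs in order, leaving the first unchanged. Let $\Gamma$ be the walk before the current epoch, including its detours, and let $\sigma^-$ be its last scale. By induction $\Gamma$ is cut into at most $\mu$ stretches of excess at most $2\sigma^-$.

*Balls.* A *loop* is a sequence of consecutive vertices within one of these stretches whose length is at least twice the distance between its ends. Its length is at most twice its excess. By Proposition 1(c), the edges lying in loops have total length at most $8\mu\sigma^-$. Take two kinds of closed balls:

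- For each maximal subwalk formed by these edges, take a ball centred at its first vertex, with radius twice its length.
- For each phase of $\Gamma$, take a ball centred at its first vertex, with radius three times its scale.

The diameters sum to some $\Lambda\le44\mu\sigma^-$.

Every set $Q$ as in (W3) lies in one of the balls. Indeed, two vertices $x,y\in Q$ from different phases of scale at least $\delta$ lie in the same stretch, say with $x$ first. If the walk from $x$ to $y$ has length at least $2\delta$, it is a loop, and a ball of the first kind contains $Q$. Otherwise the first vertex of the phase of $y$ is within $2\delta$ of $y$, and a ball of the second kind contains $Q$.

*A short connecting graph.* For each ball and each stretch with a vertex in it, take the subwalk from the first to the last such vertex. Its length is at most the diameter of the ball plus its own excess. By Proposition 1(c), the edges taken from one stretch have total length at most $\Lambda+4\sigma^-$.

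For each ball, also join its at most $\mu$ subwalks by edges inside the ball. Identifying repeated occurrences of a site, we obtain a graph of total length at most
$$\mu(\Lambda+4\sigma^-)+\mu\Lambda\le92\mu^2\sigma^-.$$
All vertices of $\Gamma$ in a given ball belong to one component. Assign the ball to that component.

*Detours.* For each component, let its *host* $u$ be the first site of $P$ in the current epoch that lies in one of its balls. If there is no host, do nothing. Otherwise attach to $u$ a detour that goes to the centre of such a ball, traverses every edge of the component twice, and returns. Every site of the component with deadline at least $\theta(u)$ is now served on this detour.

The invariant is preserved. The new detours have total length at most $2(92+44)\mu^2\sigma^-$, which is at most half the smallest scale of the epoch. Summing over epochs gives (W1).

For (W3), take a ball containing $Q$, and its component. Only sites of earlier epochs are ever moved into an epoch. So the site of $Q$ served by this epoch is either one of its own sites or was moved from this component. In both cases the component has a host $u$.

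The sites of $Q$ left in earlier epochs have deadlines below $\theta(u)$, and no site is moved into those epochs later. The sites of $Q$ moved into this epoch have deadlines at least $\theta(u)$. So do its own sites in $Q$, because $u$ was the first, and so do all sites served in later epochs, by the invariant. $\square$

### 2.4 Randomized Dissections

Fix orthonormal coordinates and powers of two $L_0\le L_1$. Choose $\zeta$ uniformly from $[0,L_1)^d$. For each power of two $L\in[L_0,L_1]$, the *$L$-grid* consists of the hyperplanes $x_c\in\zeta_c+L\mathbb Z$ for $c=1,\dots,d$. Its *cells* are cubes of side $L$. We ignore degenerate positions, which have probability zero.

For a polygonal curve $\Gamma$, let $N_c(z)$ be the number of times it crosses $x_c=z$. Every crossing of a hyperplane after the first is a *surplus crossing*. Put
$$\mathrm{sur}(\Gamma)=\sum_c\int (N_c(z)-1)_+\,dz.$$
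The expected number of surplus crossings of the $L$-grid is $\mathrm{sur}(\Gamma)/L$.

The *direction* of $\Gamma$ is the unit vector from its start to its end, chosen arbitrarily if these coincide.

**Lemma 3.** *If $\Gamma$ has length $\ell$, excess $e$ and direction $\omega$, then*
$$\mathrm{sur}(\Gamma)\le2d\sqrt{2e\ell}\qquad\text{and}\qquad\mathrm{sur}(\Gamma)\le\frac{4de}{\min_c|\omega_c|}.$$

*Proof.* Let $\xi$ be the unit tangent, and integrate by arc length. Then $\int|\xi-\omega|^2=2e$. Orient axis $c$ so that $\omega_c\ge0$. Every hyperplane between the two ends is crossed, so this axis contributes at most $\int|\xi_c|-\int\xi_c=2\int(-\xi_c)_+$.

Where $\xi_c<0$ we have $|\xi-\omega|\ge|\xi_c|+\omega_c$. Hence $(-\xi_c)_+\le|\xi-\omega|$ and $(-\xi_c)_+\le|\xi-\omega|^2/\omega_c$. Integrate, using Cauchy–Schwarz for the first bound. $\square$

Given a sequence and a set $X$, a *run* in $X$ is a maximal group of consecutive terms that lie in $X$. The next lemma is Arora's patching argument [2], with the cost charged only to surplus crossings.

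**Lemma 4.** *Let $\Gamma$ be a fixed polygonal curve with some vertex occurrences marked, and let $r$ be a power of two. There is a curve with the same ends that passes through all the marks, possibly in another order, such that the marks form at most $K_0=2dr^{d-1}+1$ runs in every cell. The expected increase in length is at most $\sqrt d\,\mathrm{sur}(\Gamma)/r$.*

*Proof.* Proceed in stages $L=L_0,2L_0,\dots,L_1$. At stage $L$, tile each hyperplane of the $L$-grid by $(d-1)$-dimensional cubes of side $L/r$, aligned with $\zeta$.

While some tile contains three crossings, choose two in the same direction, at points $x$ and $y$. Reverse the part of the curve between them, and reconnect it with two copies of the segment $xy$, regarded as lying on opposite sides of the hyperplane. This *exchange* removes two crossings and adds length at most $2\sqrt d\,L/r$. The new segments stay in the tile, so they create no crossing of the $L$-grid or of any coarser grid.

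After stage $L$, the boundary of a cell of side $L$ is crossed at most $4dr^{d-1}$ times. Its marks therefore lie on at most $K_0$ arcs inside it. Later exchanges cut the curve only on hyperplanes of the $L$-grid, so these arcs stay intact.

For the cost, fix an axis $c$ and condition on the other coordinates of $\zeta$. Let $n_L(z)$ be the number of exchanges made at stage $L$ on the hyperplane $x_c=z$, if it belongs to the $L$-grid. It then belongs to every finer grid, and each stage lowers the count in each tile by twos until it is at most two. So $n_L(z)$ is determined by the original crossings and the tilings, and
$$\sum_Ln_L(z)\le\tfrac12(N_c(z)-1)_+.$$
The expected cost of stage $L$ on this axis is at most $(2\sqrt d\,L/r)\cdot L^{-1}\int n_L(z)\,dz$. Sum over $L$ and $c$. $\square$

### 2.5 Box Respecting Routes

Fix a set $\mathcal O$ of $\epsilon^{-O(1)}$ rational rotations such that every rotation is within $\epsilon$ of a member in operator norm. After applying a member of $\mathcal O$, give each site $v$ the extra coordinate $D(v)$.

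A *box* is the set of sites in an axis-parallel box of $\mathbb R^{d+1}$. A *box tree* starts with all the sites and repeatedly splits a box by a threshold on one coordinate, until the sites of each leaf share one location. A route is *$K$-respecting* if it has at most $K$ runs in every node of some box tree.

Let $\mathcal T$ be the set of numbers
$$D(u)-8\sigma'+\ell+i\sigma/n. \tag{3}$$
Here $u$ is a site, $\sigma,\sigma'\in\Sigma$, $i$ is an integer with $|i|\le(g+5)n$, and $\ell$ is a signed sum of at most $2g$ distances between sites. Then $|\mathcal T|=n^{O(g)}$.

**Theorem 1.** *Let $K=\epsilon^{-O(1)}\log(2p)$, with a suitable constant in the exponent. For some rotation in $\mathcal O$ there is a $K$-respecting route of prize $(1-O(\epsilon))\mathrm{OPT}$. It has a schedule that meets the deadlines $D$ and visits its sites at times in $\mathcal T$.*

*Proof.* Take the walk $W$ of Lemma 2. It is fixed before the rotation and the shift are chosen. We give up some of its sites and call the others *kept*. Sites that are given up remain on the curve as waypoints.

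*Step 1: patching the legs.* Under a uniformly random rotation, the direction of a leg has a coordinate of absolute value below $2\epsilon$ with probability $O(\epsilon)$. So for some member of $\mathcal O$, the legs with $\min_c|\omega_c|<\epsilon$ serve a prize of $O(\epsilon)\mathrm{OPT}$. Give up their sites.

Choose $L_0$ so small that a cell of this side contains at most one input location. Choose $L_1$ larger than the diameter of the input and all the scales. Let $r$ be the least power of two above $8d^{3/2}g/\epsilon^2$.

By Lemmas 3 and 4, patching a remaining leg of scale $\sigma$, with its served sites as marks, adds at most $\epsilon\sigma/g$ in expectation. If it would add more than $\sigma/g$, leave the leg unpatched and give up its sites. This has probability at most $\epsilon$. Since positive scales at least double, patching adds at most $2\sigma$ up to the end of a phase of scale $\sigma$.

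*Step 2: large cells.* Call a phase *small* for a cell if its scale is below the diameter of the cell, and *large* otherwise.

Let $v$ be served in a phase of scale $\sigma$. Consider the at most $\mu$ stretches of the unpatched walk $W$ given by (S2) for this phase. For each stretch, and each $L$ with $\sqrt d\,L>\sigma$, take the arc between its first and last points within distance $\sqrt d\,L$ of $v$.

This arc does not depend on the shift. It has excess at most $2\sigma$ and length $O(L)$. By Lemma 3, its expected number of surplus crossings of the $L$-grid is $O(\sqrt{\sigma/L})$. The sum over all these arcs is $O(\mu)$. Give up $v$ if the actual total exceeds $1/\epsilon$ times this bound, which has probability at most $\epsilon$.

The boundary of a cell lies in $2d$ hyperplanes, and an edge between stretches crosses it at most twice. So there is a number $\kappa=O(\mu/\epsilon)$ with the following property:

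> (∗) If a kept site lies in a cell $Q$ and is served in a phase that is small for $Q$, then $W$ crosses $\partial Q$ at most $\kappa$ times up to the end of that phase.

Fix a shift for which the total loss is $O(\epsilon)\mathrm{OPT}$. Our route lists the kept sites in the order of their marks on the patched curve.

*Step 3: counting runs.* For a cell $Q$ and an interval $E$ of epochs, let $S(Q,E)$ be the set of kept sites in $Q$ that are served during $E$. Suppose they come from at most $q$ phases that are large for $Q$, together with any number of small ones. We claim that the number of runs in $S(Q,E)$ is at most
$$(gq+\kappa)K_0+\kappa+1. \tag{4}$$

The large phases have at most $gq$ legs, and each contributes at most $K_0$ runs. If a small phase contributes, apply (∗) to the last one that does. Up to its end, at most $\kappa$ legs of $W$ cross $\partial Q$, and each contributes at most $K_0$ runs.

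Every other contributing leg lies wholly in one of at most $\kappa+1$ arcs of $W$ inside $Q$. The legs in one such arc that belong to $E$ are consecutive, and all their kept sites are in $S(Q,E)$. They contribute at most one run. This proves (4).

*Step 4: the box tree.* Divide the kept sites of a cell $Q$ into *layers*. Find the first epoch that is preceded by more than $\mu$ large phases with a vertex in $Q$. The sites served before it form the first layer. That epoch and each later one form a layer of their own. If there is no such epoch, there is only one layer.

Each layer involves at most $\mu+hM$ large phases. By (W3), successive nonempty layers are separated by thresholds on the deadline.

Start the tree by separating the at most $2^d$ nonempty cells of side $L_1$. Each has a single layer. In general, suppose the kept sites of a node form a set $S(Q,E)$ contained in one layer of $Q$. Stop if $Q$ has side $L_0$. Otherwise split along the $d$ spatial coordinates, into the sets $S(Q',E)$ for the $2^d$ subcells $Q'$. Then split each of these by deadline, according to the layers of $Q'$, and continue.

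When the side is halved, at most one more phase becomes large. So (4) applies with $q=\mu+hM+1$ to $S(Q',E)$ and to all the sets obtained from it by deadline splits. Each node formed during the spatial splits is a union of at most $2^d$ such sets. Since $h=O(\mu)$ and $g,M,K_0=\epsilon^{-O(1)}$, every node has $\epsilon^{-O(1)}\mu\le K$ runs.

*Step 5: the schedule.* Follow the patched curve, keeping the waiting periods of the schedule $t$. Let $v$ be a kept site served in a leg of scale $\sigma$ with first vertex $a$. In $P$ this leg has excess at most $\sigma$. Up to the end of its phase, detours add at most $\sigma$ and patching adds at most $2\sigma$. So the time $T(v)$ at its mark satisfies
$$0\le T(v)-t(a)-|av|\le4\sigma.$$
By (W2), $T(v)+3\sigma\le D(v)$.

Let $u$ be the site of this phase given by (S4). By (S3), $t(a)-t(u)$ is within $g\sigma$ of a signed sum of at most $2g-1$ distances. So $T(v)$ is within $(g+4)\sigma$ of a number (3) with $i=0$. If $v$ is the $j$th site of our route, we can therefore assign it a time of $\mathcal T$ in
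$$[\,T(v)+(j-1)\sigma/n,\ \ T(v)+j\sigma/n\,].$$
The scales are non-decreasing along the route, so the added delays are too. The new times are thus a schedule, and they meet all the deadlines. $\square$

## 3 The Merging Procedure

By Theorem 1 it is enough to search among $K$-respecting routes. The algorithm does not need to know the phases, the detours or the shift. It tries every rotation in $\mathcal O$ and every way of splitting every box.

An *interface* for a box $X$ is a list of at most $K$ quadruples $(a,T,b,T')$, with $a,b\in X$ and $T\le T'$ in $\mathcal T$. A *solution* gives, for each quadruple, a walk of speed at most one that leaves $a$ at time $T$ and is at $b$ at time $T'$. It also names a set of *credited* sites of $X$, each of whose locations is visited by its deadline. Its value is their total prize.

We store one solution for each box and interface, in order of increasing box size. An entry for which no candidate is found has value $-\infty$.

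**Procedure** *Merge*$(X,I)$

1. If $I$ is empty, store the empty solution and stop.
2. If the sites of $X$ share one location, let every walk stay there. Credit the sites whose deadlines are at least the earliest starting time in $I$, and stop.
3. Otherwise try every split of $X$ by a coordinate threshold into nonempty boxes $X_1,X_2$, and every pair of interfaces $I_1,I_2$ for them.
   - (a) Try every arrangement of the quadruples of $I_1$ and $I_2$ into sequences, one for each quadruple of $I$, with matching first and last sites and times.
   - (b) Accept the arrangement if each quadruple in a sequence can be reached in time, along a straight line, from the end of the previous one.
   - (c) Join the stored walks in this order, and credit the sites credited in either box.
4. Store the accepted solution of largest value.

Among the entries for the box of all sites whose interface is a single quadruple with $T\ge|sa|$, take the best. Output its credited sites in order of first visit.

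**Theorem 2.** *In each of the settings (A), (B) and (C), a route of prize at least $(1-\epsilon)\mathrm{OPT}$ that meets the deadlines $D$ can be found deterministically in time*
$$n^{\epsilon^{-O(1)}\log(2p)}.$$

*Proof.* By induction every stored solution is valid. No site is credited twice, because $X_1$ and $X_2$ are disjoint. So the output meets its deadlines and has the stated value.

Now take the rotation, route, schedule and box tree of Theorem 1. Contract splits with an empty side, and stop at boxes with one location. At each node, the runs of the route and their times define an interface. The stored value for this interface is at least the prize that the route collects in the box. At a leaf this is immediate. At any other node, the runs are concatenations of the runs of the two children, and the procedure tries this arrangement.

The output therefore has prize $(1-O(\epsilon))\mathrm{OPT}$. Rescale $\epsilon$ by a constant. The time bound is proved next. $\square$

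### 3.1 Complexity Analysis

For each rotation there are $n^{O(1)}$ boxes, and each has $O(n)$ splits. A box has $(n|\mathcal T|)^{O(K)}$ interfaces, and step 3(a) tries $K^{O(K)}$ arrangements. Since $|\mathcal T|=n^{O(g)}$ and $p\le n$, the total is
$$n^{O(gK)}K^{O(K)}=n^{\epsilon^{-O(1)}\log(2p)}.$$

For rational input, each number that the algorithm compares is a rational combination of $\epsilon^{-O(1)}$ square roots. For fixed $\epsilon$ it has bounded algebraic degree, so its sign can be decided in time polynomial in the input length. The bounds therefore also hold in the bit model, up to that polynomial factor.

## 4 Discounted and General Rewards

Now let each site have a nonnegative, non-increasing, left-continuous reward function $f_v$. We assume that one operation evaluates $f_v$, or returns the last time at which $f_v$ is at least a given level. For exponential decay these are an exponential and a logarithm.

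**Theorem 3.** *Fix $d$ and $\epsilon$. A route with at least $1-\epsilon$ times the optimal reward can be found deterministically within the following times.*

1. *For arbitrary $f_v$: $n^{O(\log n)}$, and $n^{O(\log\log(n\Delta))}$ if the coordinates are integers of absolute value at most $\Delta$.*
2. *For $f_v(t)=\pi(v)\gamma_v^t$ with arbitrary $\gamma_v\in(0,1]$: $n^{O(\log\log\log n)}$.*
3. *For $f_v(t)=\pi(v)\gamma^t$ with arbitrary $\gamma\in(0,1]$: $n^{O(1)}$.*

*The constants in the exponents are polynomial in $1/\epsilon$.*

*Proof.* Let $R=\max_vf_v(|sv|)$. This is at most the optimal reward, and we may assume it is positive. Put $q=\epsilon R/n$.

Replace $v$ by copies of prize $q$ at the same location, one for each integer $1\le i\le f_v(|sv|)/q$. The deadline $D_0$ of copy $i$ is the last time at which $f_v\ge iq$. Cap it at $n$ times the diameter of the input, which bounds the length of every original route. There are at most $n^2/\epsilon$ copies.

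An optimal route loses less than $q$ at each site under this rounding, and so at most $\epsilon R$ in total. Conversely, suppose a route collects $k$ copies of $v$ by their deadlines $D_0$. One of them has $i\ge k$, so the first visit to this location earns at least $kq$. Settings (A) and (B) of Theorem 2 give part 1.

For part 2, every copy satisfies $f_v(D_0)\ge q$ and $f_v(|sv|)\le R$. Hence
$$\gamma_v^{\,D_0-|sv|}\ge\epsilon/n. \tag{5}$$
Arriving at time $D$ in place of $D_0$ multiplies the reward by at least $(\epsilon/n)^\eta$. For $\eta=\epsilon/\ln(n/\epsilon)$ this factor is at least $1-\epsilon$. Setting (C) applies with $p=O(\log\log n)$.

For part 3 we use an observation of Blum et al. [4]. In an optimal route, let $u$ be the first site, if any, with $\gamma^{t(u)-|su|}<\epsilon$. Going straight to $u$ and continuing as before multiplies the reward from $u$ onward by more than $1/\epsilon$. That part of the route therefore earns at most an $\epsilon$ fraction of the optimum.

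So we may set $f_v(t)=0$ whenever $\gamma^{t-|sv|}<\epsilon$, before making the copies. The right side of (5) becomes $\epsilon$, and $\eta=\epsilon/\ln(1/\epsilon)$ suffices. Then $p$ depends only on $\epsilon$.

In each case the total loss is an $O(\epsilon)$ fraction, and we rescale $\epsilon$. $\square$

## 5 Related Work

Blum et al. [4] introduced the discounted-reward TSP and the notion of excess, and gave the first constant-factor approximation. Farbstein and Levin [5] improved the factor to about $5.2$. Bansal et al. [6] gave the $O(\log n)$-approximation for deadlines. Friggstad and Swamy [7] obtained a constant factor in time $n^{O(\log(n\Delta))}$ by guessing a division of the route into pieces of geometrically growing excess. These results hold in every metric.

The closest result is that of Ren and Salavatipour [8]. For integer distances and deadlines in a metric of doubling dimension $k$ and aspect ratio $\Delta$, their scheme takes time $n^{(\log\Delta/\epsilon)^{O(k)}}$. Their class of metrics is wider than ours. In Euclidean space, Theorem 2 reduces the exponent to $O(\log\log(n\Delta))$ and gives a quasi-polynomial bound that does not involve $\Delta$ at all.

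Chen and Har-Peled [9] gave a polynomial-time scheme for Euclidean orienteering, which is setting (A) with $p=1$. Gottlieb, Krauthgamer and Rika [10] made it faster. Skipping a light piece of the route to gain its excess is an idea from [4, 6, 9], and charging backward movement to excess appears in [4, 10]. The multi-path methods of [10] may well extend to the case of a single discount factor, where only boundedly many time scales matter. Our main contribution is the treatment of many scales: the logarithmic bound in Lemma 1, the postponement in Lemma 2, and the resulting partition of space and deadlines together.

The dissection and the patching argument are Arora's [2]. Sitters [11] separated time scales by shifting and restarting the route, in his schemes for minimum latency. Lemma 2 can be seen as a local form of restarting that is paid for by excess. Skachkov and Dorn [12] recently gave an efficient scheme for weighted Euclidean minimum latency. The aim of a geometric planner whose running time is independent of the discount factor comes from [1]. Our proofs use none of its results.

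## 6 Conclusions

We have given one dynamic program that approximates the collection of arbitrarily decaying rewards in Euclidean space. Its exponent grows only logarithmically with the number of relevant time scales. It is polynomial for the discounted-reward TSP, for a bounded number of deadlines, and for arbitrary deadlines if the permitted delay $D_0(v)-|sv|$ may be exceeded by a fixed small fraction. Whether arbitrary exact deadlines admit a polynomial-time scheme remains open, as does the extension to stochastic motion.
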